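# Unclipped Win-LAMB with Constant Hyper-Parameters Has Dimension-Free Complexity $\tilde\Theta(\epsilon^{-6})$ from a Random Start

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. (2024) show that Win- and Win2-accelerated LAMB find an $\epsilon$-stationary point with $O(\epsilon^{-4})$ stochastic gradients, provided that the trust ratio stays between two positive constants. We determine the complexity without this proviso. We consider one trust ratio, no weight decay, constant hyper-parameters, and a starting point drawn uniformly from a ball. Every tuning that works in all dimensions needs $\Omega(\sigma^2L^2\Delta^2\epsilon^{-6})$ stochastic gradients. A matching upper bound, up to one logarithm, holds in every dimension $d\ge2$ when $\sigma\ge\epsilon$ and the noise has norm at most $\sigma^2/\epsilon$, as it does in our hard instances. With exact gradients the complexity is $\Theta(L^2\Delta^2\epsilon^{-4})$, the square of that of gradient descent. The bounds are the same for LAMB, Win, Win2 and any number of aggressive steps.

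**Keywords:** LAMB, Win Acceleration, Trust Ratio, Lower Bounds, Nonconvex Optimization

## 1. Introduction

Network training is commonly modeled as the nonconvex problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_\zeta[f(x;\zeta)].$$

With smoothness $L$, initial gap $\Delta$ and gradient variance $\sigma^2$, SGD finds a point with $\|\nabla F\|\le\epsilon$ using $O(L\Delta\epsilon^{-2}+\sigma^2L\Delta\epsilon^{-4})$ samples (Ghadimi and Lan, 2013). LAMB (You et al., 2020) multiplies the Adam direction $r_k$ by the *trust ratio* $\alpha_k=\|x_k\|/\|r_k\|$, so that a step has length $\eta\|x_k\|$. Zhou et al. (2024) equip LAMB with their Win and Win2 accelerations. Their Theorems 2 and 5 give a dimension-free complexity $O((\alpha_l/\alpha_s)\epsilon^{-4})$ under the hypothesis $0<\alpha_s\le\alpha_k\le\alpha_l$.

The algorithm does not enforce this hypothesis. The ratio is large when the momentum is small, and small when the iterate is near the origin. We ask what complexity follows from assumptions on the problem alone.

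Some randomness in the start is necessary. If $\eta<1$ and all updates point straight at the origin, the iterates converge to it whether or not it is stationary. We therefore draw $x_0$ from a ball. As in Theorem 2 of Zhou et al., we use one trust ratio, constant hyper-parameters and no weight decay.

**Contributions:** Write $\Lambda=L\Delta/\epsilon^2$.

Firstly, we prove a lower bound for every tuning that does not depend on the dimension. For small $\epsilon$, success requires a stepsize $\eta=O(\beta_1/\Lambda)$, a batch size $b=\Omega(\beta_1\sigma^2/\epsilon^2)$, and $T=\Omega(\Lambda/\eta)$ iterations. The momentum parameter $\beta_1$ cancels in the product, which gives $bT=\Omega(\sigma^2L^2\Delta^2\epsilon^{-6})$.

Secondly, we prove convergence for $d\ge2$ with no hypothesis on the trust ratio or on the iterates. The bound matches up to a logarithm when $\sigma\ge\epsilon$ and the noise is bounded by $\sigma^2/\epsilon$. Its main ingredient is a volume estimate for the map from $x_0$ to $x_k$.

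Finally, we show that the slow passage near the origin already occurs in the plane. If $\epsilon$ is small relative to $\sqrt{L\Delta}$ and to the square root of the Adam stabilizer, one noiseless function on $\mathbb R^2$ forces $\Omega(\Lambda/\eta)$ iterations with constant probability, for every $\eta\le\beta_1/\Lambda$.

## 2. Related Work

The trust ratio comes from LARS (You et al., 2017). You et al. (2020) analyze LARS and LAMB after replacing $\|x_k\|$ by a function that is bounded above and away from zero. Gitman et al. (2018) study the unclipped update on convex problems, and one of their bounds assumes that $\|x_k\|$ stays away from zero. Recent guarantees cover normalized preconditioned SGD (Fang et al., 2026) and trust ratios confined to a band (Lou and You, 2026). We know of no earlier tight nonconvex complexity for the unclipped method. The $\Omega(\epsilon^{-4})$ bound of Arjevani et al. (2023) is attained by SGD, so it cannot detect a cost specific to LAMB.

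Several of our tools have precedents. Lee et al. (2016) use random initialization to avoid saddle points, and Du et al. (2017) show that an objective can still steer random starts extremely close to them. Here the obstacle is a point with a large gradient. Lemma 6 is the usual momentum recursion, as in Cutkosky and Mehta (2020). Skewed noise is known to defeat normalized SGD (Hazan et al., 2015; Yang et al., 2023), and we adapt that idea to momentum. Case 1 of our lower bound interpolates prescribed slopes along a line, in the manner of Cartis et al. (2010).

## 3. Win-Accelerated LAMB without Trust-Ratio Bounds

### 3.1 The Algorithm

A *tuning* consists of an integer $q\ge1$, a conservative stepsize $\eta_1=\eta>0$, aggressive stepsizes $\eta_2,\dots,\eta_q>\eta$, parameters $\beta_1,\beta_2\in(0,1]$ and $\nu>0$, and a batch size $b$. All $q$ sequences $x^{(i)}_k$ start at $x_0$. Put $x_k=x_k^{(1)}$, $y_k=x_k^{(q)}$ and $\xi_i=1/\eta_i$. With fresh independent samples, each iteration computes

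$$g_k=\frac1b\sum_{j=1}^b\nabla f(y_k;\zeta_{k,j}),\qquad m_k=(1-\beta_1)m_{k-1}+\beta_1g_k,\qquad v_k=(1-\beta_2)v_{k-1}+\beta_2g_k^2,$$

$$s_k=\sqrt{v_k+\nu},\qquad r_k=m_k/s_k,\qquad n_k=r_k/\|r_k\|,$$

$$x^{(i)}_{k+1}=\frac{\xi_ix^{(i)}_k-\|x_k\|n_k+\sum_{j<i}\xi_jx^{(j)}_{k+1}}{\xi_1+\dots+\xi_i},\qquad i=1,\dots,q.\tag{1}$$

Squares, roots and quotients of vectors are coordinatewise. We set $m_0=g_0$, $v_0=g_0^2$, and $n_k=0$ if $m_k=0$. In particular,

$$x_{k+1}=x_k-\eta\|x_k\|n_k.$$

The case $q=1$ is LAMB. The cases $q=2,3$ are the LAMB versions of Algorithms 1 and 2 of Zhou et al. (2024) without weight decay.

### 3.2 Convergence Analysis

The first two assumptions are those of Zhou et al., with the variance stated per sample.

**Assumption 1.** Each $f(\cdot;\zeta)$ has an $L$-Lipschitz gradient.

**Assumption 2.** For all $x$, we have $\mathbb E\nabla f(x;\zeta)=\nabla F(x)$, $\mathbb E\|\nabla f(x;\zeta)-\nabla F(x)\|^2\le\sigma^2$ and $\|\nabla f(x;\zeta)\|_\infty\le c_\infty$.

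**Assumption 3.** The point $x_0$ is independent of the samples and uniform on the ball of radius $\sqrt{\Delta/L}$ about the origin. On this ball, $F-\inf F\le\Delta$.

Let $M$ be a uniform bound on $\|\nabla f(x;\zeta)-\nabla F(x)\|$. One can always take $M=2c_\infty\sqrt d$. Define

$$\tau=\inf\{k:\|\nabla F(x_k)\|\le\epsilon\},\qquad \kappa=\sqrt{1+c_\infty^2/\nu},\qquad\Lambda=L\Delta/\epsilon^2.$$

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $d\ge2$, $0<\epsilon\le\min\{\sqrt{L\Delta},c_\infty\}$ and $\delta\in(0,1)$. For a sufficiently large absolute constant $C$, let*

$$\eta\le\frac{\min\{\beta_1,\beta_2\}}{1000\kappa^2\Lambda},\qquad T=\Big\lceil\frac{C\kappa}{\eta}\Big(\kappa^2\Lambda+\log\frac1{\eta\delta}\Big)\Big\rceil,\qquad b\ge C\Big(\frac{\kappa^2\sigma^2}{\epsilon^2}+\frac{\kappa M}{\epsilon}\Big)\log\frac{4T}\delta.$$

*Then, with probability at least $1-\delta$, both of the following hold.*

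*a) $\tau<T$.*

*b) $\|m_k-\nabla F(x_k)\|\le\epsilon/8$ for all $k\le\tau$.*

The proof is in Appendix C.1. Part b) supplies a stopping rule: the first iterate with $\|m_k\|\le9\epsilon/8$ occurs by time $\tau$ and has gradient norm at most $5\epsilon/4$.

## 4. Lower Bounds

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $0<\epsilon\le c\sqrt{L\Delta}$ and $c_\infty\ge\sqrt{L\Delta}$. Fix a tuning and a horizon $T$ that satisfy at least one of*

$$\text{a) }\ \eta\ge C\beta_1/\Lambda,\qquad\text{b) }\ b\le c\beta_1\sigma^2/\epsilon^2,\qquad\text{c) }\ T\le c\Lambda/\eta.$$

*Then in every sufficiently large dimension there is a problem satisfying Assumptions 1–3, with $M\le\sigma^2/\epsilon$, on which $\mathbb P(\tau\ge T)\ge3/4$. Under a) or c), the problem can be taken noiseless.*

The proof is in Appendix C.2. It obtains the dimension from a limit, so it gives no useful bound on $d$. For the stepsizes of Theorem 1, two dimensions suffice.

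**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $0<\epsilon\le c\sqrt{L\Delta}$ and $c_\infty\ge\sqrt{L\Delta}$. There is one noiseless problem on $\mathbb R^2$, satisfying Assumptions 1–3, on which every tuning with $\eta\le\beta_1/\Lambda$ and $\epsilon\le c\sqrt\nu$ has $\mathbb P(\tau\ge c\Lambda/\eta)\ge1/40$.*

The proof is in Appendix C.3, and the idea is as follows. At slope $\epsilon$, the gap $\Delta$ pays for a path of length about $\Delta/\epsilon$. Our objective leads the iterates that far out and brings them back along a ray through the origin. Curvature $L$ across the ray contracts their distance from it by $e^{-\Omega(\Lambda)}$. They can then pass the origin only after their norm has become exponentially small, and one step shrinks the norm by at most the factor $1-\eta$.

**Corollary 4.** *Let $\epsilon$ and $c_\infty$ be as in Theorem 2, and fix any $q$. Consider tunings and horizons that achieve $\mathbb P(\tau<T)\ge1/2$ on all problems satisfying Assumptions 1–3 with $d\ge2$ and $M\le\sigma^2/\epsilon$.*

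*a) If $\sigma\ge\epsilon$, the least possible $bT$ is $\Omega(\sigma^2L^2\Delta^2\epsilon^{-6})$ and $O(\sigma^2L^2\Delta^2\epsilon^{-6}\log\Lambda)$.*

*b) If $\sigma=0$, the least possible $T$ is $\Theta(L^2\Delta^2\epsilon^{-4})$.*

**Proof.** A successful choice violates all three conditions of Theorem 2. Hence $T=\Omega(\Lambda^2/\beta_1)$ and $b=\Omega(\beta_1\sigma^2/\epsilon^2)$. For the upper bounds, use Theorem 1 with $\nu=c_\infty^2$, $\beta_1=\beta_2=\delta=1/2$ and the largest permitted $\eta$. ∎

Zhou et al. use the criterion $\frac1T\sum_{k<T}\mathbb E\|\nabla F(x_k)\|^2\le\epsilon^2$. By Markov's inequality it implies that a $2\epsilon$-stationary point is visited with probability at least $3/4$, so our lower bounds apply to it too. This does not contradict their conditional theorems. It shows that the trust-ratio hypothesis cannot be removed from their Theorem 2, under any constant retuning.

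## 5. Conclusion

In the setting of Corollary 4, the dimension-free exponent of unclipped LAMB is six, and no number of Win steps changes it. We have not treated stepsize schedules, weight decay or separate trust ratios for several layers. The smallest dimension in which Theorem 2 holds is also open.

## Appendix A. Notations

Divide $x$ by $\sqrt{\Delta/L}$, divide $f$ by $\Delta$, and divide $\epsilon,\sigma,M,c_\infty,\sqrt\nu$ by $\sqrt{L\Delta}$. This preserves the algorithm and its stepsizes, so **we assume $L=\Delta=1$**. Let $h_k=\eta\|x_k\|$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Points of the plane are written $(a,z)$, and superscripts $a,z$ denote components. Let $A$ be the function with $A(0)=0$ and $A'(a)=\min\{(a+3)_+,1\}$. Thus $A(a)=a$ for $a\ge-2$, and $A\ge-5/2$.

We use absolute constants $c_0\le1/100$ and $C_0\ge1$. Lemma 10 fixes $c_0$, and $C_0$ is then chosen large enough for all the constructions below. Put $N=1/(4C_0\epsilon)$. In the lower bounds, $N$ may be assumed larger than any given absolute constant.

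A function $H:\mathbb R^2\to\mathbb R$ is *admissible* if it is even in $z$ and each of the following is at most $C_0N$: the norm of $\nabla H$, the Lipschitz constant of $\nabla H$, and $H-\inf H$ on the unit disc.

A *planar run* on $H$ is recursion (1) with $g_k=\nabla H(y_k)$ and $n_k=P_km_k/\|P_km_k\|$. Here $x_0\in[-0.4,0]\times[0.7,1]$, and the $P_k$ are arbitrary diagonal matrices with diagonal entries in $[1,1+c_0]$. The *ideal run* has $x_0=(0,1)$ and $P_k=I$.

## Appendix B. Auxiliary Lemmas

The proofs are in Appendix D. The first lemma says that any number of aggressive steps looks at most one step ahead.

**Lemma 5.** *There are weights $\omega_j\ge0$ with $\sum_{j\ge0}2^j\omega_j\le1$ such that*

$$y_k=x_k+\sum_{j=0}^{k-1}\omega_j(x_{k-j}-x_{k-j-1}).$$

*Consequently $\|y_k-x_k\|\le\max_{j<k}h_j$. If $\eta\le1/2$, then also $\|y_k-x_k\|\le2\eta\|x_k\|$.*

**Lemma 6.** *Let $G$ be a vector field. Suppose that, up to time $k$, both $\|G(x_j)-G(x_{j-1})\|$ and $\|G(y_j)-G(x_j)\|$ are at most $u$, and $\|g_j-G(y_j)\|\le u'$. Then $\|m_k-G(x_k)\|\le u'+u/\beta_1$.*

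**Lemma 7.** *Under the conditions of Theorem 1, fix all samples. Let $\mathcal G_k$ be the set of starting points with $0<\|x_0\|<1$, with $\|m_j\|>\epsilon/2$ for all $j<k$, and with $\sum_{j<k}h_j<2\kappa/\epsilon$. Then, for every $\rho>0$,*

$$\mathbb P_{x_0}\big(x_0\in\mathcal G_k,\ \|x_k\|\le\rho\big)\le\Big(2\rho\,e^{\eta^2k+352\kappa^2/\epsilon^2}\Big)^{d-1}.$$

**Lemma 8.** *Let $c_\infty\ge1$. Suppose that the ideal run on an admissible $H$ has $m_k\ne0$ and $\|\nabla H(x_k)\|\ge1/2$ for all $k<T$. Then, for all large $d$, there is a noiseless problem satisfying Assumptions 1–3 on which $\mathbb P(\tau\ge T)\ge3/4$.*

**Lemma 9.** *Let $\eta\le1/2$. Consider planar sequences $x_{k+1}=x_k-\eta\|x_k\|n_k$, with $\|n_k\|=1$, that start in the open upper half-plane. Suppose that each $x_k$ depends continuously on a parameter in an interval. Suppose also that $n_k^a\ge1/3$ from some time on, this time being the same for all parameters.*

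*Let $\Theta_k$ be the polar angle of $x_k$, chosen initially in $(0,\pi)$ and with $|\Theta_{k+1}-\Theta_k|<\pi/2$. Say that a sequence passes above if eventually $\Theta_k\in(\pi/2,3\pi/2)$, and passes below if eventually $\Theta_k<0$. If both behaviors occur, then $x_k\to0$ for some parameter.*

**Lemma 10.** *Let $z_*\in[0,2N]$ and $\ell\in[1/N,1/20]$. Define $V$ by $V(0)=0$ and $V'(z)=\min\{(z-z_*)_+/\ell,1\}$, and let $\Omega=\{0\le z\le\min(2a,4N)\}$. There is an admissible $H$, depending only on $N,z_*,\ell$, with the following properties.*

*a) Within distance $1/5$ of $\Omega$, we have $H(a,z)=a+V(|z|)$.*

*b) If $\eta\le c_0\beta_1$, every planar run has a finite time $k_0$ at which*

$$x_{k_0}\in[19N,21N]\times[3N,4N],\qquad m_{k_0}\in[0.9,1.1]^2.$$

*Up to that time, the run does not depend on $(z_*,\ell)$, and it satisfies $\|x_k\|\le30N$, $m_k\ne0$, $\|g_k\|\le3$ and $\|\nabla H(x_k)\|\ge1/2$.*

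## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 1

We use the vector Bernstein inequality (Pinelis, 1994). It states that the average of $b$ independent centered vectors, each with norm at most $M$ and second moment at most $\sigma^2$, has norm at least $t$ with probability at most $2\exp(-bt^2/(2\sigma^2+2Mt/3))$. Applied conditionally at each iteration, it shows that the event

$$\mathcal E=\{\|g_k-\nabla F(y_k)\|\le\epsilon/(16\kappa)\text{ for all }k<T\}$$

has probability at least $1-\delta/2$.

**Descent.** Work on $\mathcal E$. Put $\beta=\min\{\beta_1,\beta_2\}$ and $G_k=\|\nabla F(x_k)\|$. Suppose that $k<T$ and $\sum_{j<k}h_j<2\kappa/\epsilon$. For $j\le k$ we then have $\|x_j\|\le4\kappa/\epsilon$, and hence

$$h_j\le\frac{\beta\epsilon}{250\kappa}.\tag{2}$$

Lemmas 5 and 6 give $\|m_k-\nabla F(x_k)\|\le\epsilon/(8\kappa)$.

If also $k<\tau$, then $\|m_k\|\ge7G_k/8$. The entries of $s_k$ lie in $[\sqrt\nu,\kappa\sqrt\nu]$, so $\langle m_k,n_k\rangle\ge\|m_k\|/\kappa$. It follows that $\langle\nabla F(x_k),n_k\rangle\ge3G_k/(4\kappa)$. Smoothness and (2) yield

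$$F(x_{k+1})\le F(x_k)-\frac{h_kG_k}{2\kappa}.\tag{3}$$

Summing (3) gives $\sum_{j\le k}h_j<2\kappa/\epsilon$, which continues the induction. Thus b) holds whenever $\tau<T$. If instead $\tau\ge T$, then almost surely $x_0\in\mathcal G_k$ for all $k\le T$.

**Distance from the origin.** Set

$$\rho=\frac\delta{4T}\exp(-\eta^2T-352\kappa^2/\epsilon^2).$$

By Lemma 7, Fubini's theorem and a union bound, the probability that $x_0\in\mathcal G_k$ and $\|x_k\|\le\rho$ for some $k<T$ is at most $\delta/2$. It remains to show that $\mathcal E$, $\tau\ge T$ and $\min_{k<T}\|x_k\|>\rho$ cannot hold together.

**Counting steps.** Suppose they do. By the bound on the path length, at most $2\kappa/(\eta\epsilon^2)$ indices $k<T$ have $\|x_k\|\ge\epsilon$.

Let $W_k=F(x_k)-F(0)$. This sequence decreases and lies in $[-1,1]$ for $k\le T$. If $\|x_k\|<\epsilon$, then smoothness gives $|W_k|\le2G_k\|x_k\|$. Also $\epsilon\rho\le G_k\|x_k\|$. So (3) implies

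$$W_k-W_{k+1}\ge\frac\eta{6\kappa}(|W_k|+\epsilon\rho).$$

Let $\Psi(w)=\int_0^w(|u|+\epsilon\rho)^{-1}du$. Each such step lowers $\Psi(W_k)$ by at least $\eta/(7\kappa)$, and $\Psi(1)-\Psi(-1)\le2\log(2/(\epsilon\rho))$. Therefore

$$T\le\frac\kappa\eta\Big(\frac2{\epsilon^2}+14\log\frac{8T}{\epsilon\delta}+14\eta^2T+\frac{4928\kappa^2}{\epsilon^2}\Big).$$

Since $14\kappa\eta\le0.014$, this contradicts the choice of $T$ when $C$ is large. ∎

### C.2 Proof of Theorem 2

Put $K_0=1500$ and $K_1=480K_0$. For every tuning we construct an admissible $H$ whose ideal run has $m_k\neq0$ and $\|\nabla H(x_k)\|\ge1/2$:

- for all $k$, if $\eta N^2>K_0\beta_1$;
- at least for all $k\le N^2/(2K_1\eta)$, otherwise.

By Lemma 8, this proves the theorem under a) and c). There are four cases. Condition b) is treated at the end.

**Case 1: $\eta\ge N^{-2}$.** Consider the ideal run with constant gradient $(-1,0)$. It has $z_k=1$ and $a_{k+1}=a_k+h_k$, where $h_k=\eta\sqrt{1+a_k^2}$ increases. Lemma 5 gives $y_k^a\in[a_k,a_{k+1}]$. The first index $k_*$ with $h_{k_*}\ge1/N$ satisfies $a_{k_*}\le N+1$.

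For $k\ge k_*$, cut $[a_k,a_{k+1}]$ into pieces with lengths in $[1/N,2/N]$. Each piece has a half whose interior contains no query $y_j^a$. On that half, add a symmetric tent of height $4$ to the slope $-1$. The resulting slope integrates to zero over each piece and is $16N$-Lipschitz.

Its primitive $H(a)$, with $H(0)=0$, is at least $-N-3$ and is admissible. The gradient is still $(-1,0)$ at every iterate and every query, so the run is unchanged.

**Case 2: $c_0\beta_1\le\eta<N^{-2}$.** Here $\beta_1\le1/2$. We aim the initial momentum so that the run converges to the origin.

Let $K=20e^{18/c_0}$. Fix a smooth cutoff $\chi$ that equals $1$ within distance $1/4$ of $x_0$ and vanishes beyond distance $1/2$. For $\vartheta\in[0,\pi/4]$, put

$$e_\vartheta=(\sin\vartheta,-\cos\vartheta),\qquad\psi(x)=5K\chi(x)\big(\tfrac1{10}-\langle x-x_0,e_\vartheta\rangle\big)_+^2.$$

Consider the ideal run on $a+\psi$. Let $\mathcal C$ be the cone with apex $x_0$, axis $e_\vartheta$ and half-angle $1/10$. On $\mathcal C$ the gradient is $(1,0)-we_\vartheta$ with $0\le w\le K$, and $w=K$ at $x_0$.

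Let $k_1=\lceil8/\eta\rceil$. For $k\le k_1$, induction gives $x_k,y_k\in\mathcal C$ and

$$m_k=(1,0)-\mu_ke_\vartheta,\qquad K\ge\mu_k\ge K(1-\beta_1)^{k_1}\ge20.$$

Indeed, such a momentum produces a step within angle $1/10$ of $e_\vartheta$, and the weights in Lemma 5 are nonnegative. Each of these steps lowers $z$ by at least $h_k/2$, which is at least $\eta/8$ while $z_k\ge1/4$. Hence $z_{k_1}\le1/4$.

From then on the iterates and queries lie below the support of $\chi$. The gradient is $(1,0)$, the coefficient $\mu_k>0$ decays geometrically, and $z_k$ keeps decreasing. So $m_k$ never vanishes, and the family satisfies the hypotheses of Lemma 9.

For $\vartheta=0$ we have $a_k<0$ for all $k\ge1$, and the run passes above. For $\vartheta=\pi/4$ the cone has distance more than $1/2$ from the origin. Each of the first $k_1$ steps then lowers $z$ by at least $\eta/4$, so the run crosses the positive $a$-axis and passes below. Choose $\vartheta$ with $x_k\to0$.

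For this run, $0<z_k\le1$. Moreover $a_k\ge-1/8$. Up to time $k_1$ this follows from the cone. Afterwards $m_k^a$ is nondecreasing, so $a_k$ can only rise and then fall to its limit $0$. Since $\|y_k-x_k\|\le2\eta\|x_k\|$, all queries have $a>-2$ and lie more than $1/2$ from $(0,-1)$.

The run is therefore unchanged on the admissible function $H=A(a)+\psi(a,z)+\psi(a,-z)$. Along it, the gradient norm is at least $\cos\vartheta>1/2$.

**Setup for Cases 3 and 4.** Now $\eta<\min\{c_0\beta_1,N^{-2}\}$. Take $H$ from Lemma 10. After time $k_0$, study the *auxiliary run* that uses $g_k=(1,V'(y_k^z))$.

It has $m_k\in[0.9,1.1]\times[0,1.1]$. Both coordinates of $x_k$ are therefore nonincreasing, and the *slope* $(z_k-z_{k+1})/(a_k-a_{k+1})$ is at most $2$. While the run is in the closed first quadrant,

$$\max\{h_k,\|y_k-x_k\|\}\le30\eta N\le30/N.\tag{4}$$

In each case we check that the auxiliary run agrees with the run on $H$.

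**Case 3: $\eta N^2>K_0\beta_1$.** Put $\ell=1/N$ and $D=\eta N/\beta_1$. Then $K_0/N<D<c_0N$ and $\beta_1<1/K_0$. We apply Lemma 9 from time $k_0$, with parameter $z_*\in[30/N,2N]$.

Take $z_*=2N$. Once $z_k\le2N-1$, the vertical gradient vanishes by (4). The remaining descent in the first quadrant is at most

$$30\eta N\cdot\frac{1.1}{0.9}\sum_{j\ge0}(1-\beta_1)^j\le40D<N.$$

So this run passes above.

Take $z_*=30/N$. While $z_k\ge61/N$, we have $g_k^z=1$, $m_k^z\ge0.9$ and slope at least $0.8$. At the last such iterate, $a_k\ge14N$ and $z_k\le91/N$. During the next $\lfloor1/(2\beta_1)\rfloor$ steps, $m^z\ge0.45$ and $\|m\|\le1.6$.

As long as $z\ge0$, these steps have total length at most $15D<N$. Thus $a\ge13N$, and each step has length at least $\eta N$. If $z$ stayed nonnegative throughout, they would lower it by at least $D/16>91/N$, which is impossible. So this run passes below.

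Choose $z_*$ with $x_k\to0$. Monotonicity and the slope bound give $x_k\in\Omega$ for all $k\ge k_0$. By (4), the queries lie within $30/N$ of $\Omega$ and satisfy $y_k^z\ge-z_*$. There $V(z)$ and $V(|z|)$ have the same derivative. By Lemma 10 a), this is the run on $H$, and its gradient norm is at least $1$ for all $k\ge k_0$.

**Case 4: $\eta N^2\le K_0\beta_1$.** Put $z_*=0$ and $\ell=K_1/N$. The following argument applies to every planar run. We claim that, for $k\ge k_0$ and as long as $a_k\ge0$,

$$z_k>0,\qquad\tfrac12V'(z_k)\le m_k^z\le2V'(z_k).\tag{5}$$

This holds at $k_0$. Suppose it holds up to time $k$. The slope is at most $2m_k^z$, so (4) gives

$$z_k-z_{k+1}\le120\eta N\,V'(z_k)\le120\eta Nz_k/\ell\le\beta_1z_k/4.$$

The same bound holds at all times from $k_0$ to $k$, and the steps before $k_0$ have length at most $30/N\le z_{k_0}/3$. Consequently

$$|z_{k+1-j}-z_{k-j}|\le\tfrac13(4/3)^jz_{k+1}\qquad(0\le j\le k).$$

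Lemma 5 now gives $|y^z_{k+1}-z_{k+1}|\le z_{k+1}/3$. On $[0,\infty)$ the function $V'$ is concave and nondecreasing, with $V'(0)=0$. Hence

$$\tfrac23V'(z_{k+1})\le g^z_{k+1}\le\tfrac43V'(z_{k+1}),\qquad V'(z_{k+1})\le V'(z_k)\le\frac{V'(z_{k+1})}{1-\beta_1/4}.$$

The lower bound in (5) at time $k+1$ follows at once. The upper bound follows from $2(1-\beta_1)/(1-\beta_1/4)+4\beta_1/3\le2$. This proves the claim.

By (5), the slope is at least $V'(z_k)/3$. The run therefore reaches $z\le\ell$ at an iterate with $a\ge7N$. After that,

$$z_{k+1}\le z_k\exp\big(-(a_k-a_{k+1})/(3\ell)\big).$$

Thus $z_k\le\ell e^{-N/\ell}$ whenever $k\ge k_0$ and $0\le a_k\le4N$. While $a_k\ge0$, the iterates lie within $\ell$ of $\Omega$ and the queries have positive height. So the auxiliary run is the run on $H$, and its gradient norm is at least $1$.

Finally, suppose that $a_{k+1}<0\le a_k$ for some $k\ge k_0$. Then $a_k\le\eta\|x_k\|$, and so

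$$0.7e^{-2\eta k}\le(1-\eta)^k\|x_0\|\le\|x_k\|\le2z_k\le0.1e^{-N/\ell}.$$

This forces $k\ge N^2/(2K_1\eta)$.

**Small batches.** Assume b). We may take $\eta\le1/10$, since otherwise a) holds. Put

$$p=16\epsilon^2/\sigma^2,\qquad e=(1,\dots,1)/\sqrt d,\qquad a=\langle e,x\rangle.$$

For small $c$, condition b) gives $bp\le\beta_1/8192$. With $\zeta\sim\mathrm{Bernoulli}(p)$, define

$$f(x;\zeta)=2\epsilon A(-a)+4\epsilon(1-\zeta/p)a.$$

The variance is at most $\sigma^2$, and $M\le\sigma^2/(4\epsilon)$. Assumptions 1–3 hold for large $d$. On $\{a\le2\}$ we have $\|\nabla F\|=2\epsilon$. All gradient coordinates are equal, so all steps are parallel to $e$.

Let $B_k$ count the ones in batch $k$. For i.i.d. nonnegative variables, the maximal ergodic inequality states that some running average exceeds $t$ times the mean with probability at most $1/t$. Hence, with probability at least $3/4$,

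$$B_0=0\qquad\text{and}\qquad\sum_{j=1}^kB_j\le8kbp\quad\text{for all }k.$$

Work on this event. As long as the queries have $a\le2$,

$$m_k=2\epsilon(1-Z_k)e,\qquad Z_k=\frac{2\beta_1}{bp}\sum_{j=1}^k(1-\beta_1)^{k-j}B_j.$$

Step $k$ decreases $a$ unless $Z_k\ge1$. Using $\mathbf 1\{Z\ge1\}\le\sqrt Z$, subadditivity of the square root, and $\sqrt{B_j}\le B_j$, we get

$$\#\{j\le k:Z_j\ge1\}\le\sqrt{\frac{2\beta_1}{bp}}\cdot\frac2{\beta_1}\cdot8kbp\le\frac k4.$$

Let $z$ be the norm of the component of $x_k$ orthogonal to $e$. It is constant and almost surely positive. A nonzero step changes $\int_0^a(u^2+z^2)^{-1/2}du$ by an amount between $\eta/(1+\eta)$ and $\eta/(1-\eta)$ in absolute value. At least three quarters of the steps so far decrease it, so $a_{k+1}\le a_0\le1$.

By Lemma 5, the next query has $a\le a_{k+1}+0.2(|a_{k+1}|+1)\le2$. The induction continues forever, and $\tau=\infty$. ∎

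### C.3 Proof of Theorem 3

Let $F=4\epsilon H$, with $H$ from Case 4. This function does not depend on the tuning, and it satisfies Assumptions 1–3 because $H$ is admissible. The condition $\eta\le\beta_1\epsilon^2$ places the tuning in Case 4.

With probability $0.08/\pi>1/40$, the point $x_0$ lies in $[-0.4,0]\times[0.7,0.9]$. Throughout the period analyzed in Lemma 10 and Case 4, the queried gradients of $F$ have norm at most $12\epsilon$. The two entries of $s_k$ then have ratio at most $\sqrt{1+144\epsilon^2/\nu}\le1+c_0$. By induction, the algorithm is a planar run during this period. Hence $\|\nabla F(x_k)\|\ge2\epsilon$ for all $k\le N^2/(2K_1\eta)$. ∎

## Appendix D. Proofs of Auxiliary Lemmas

### D.1 Proof of Lemma 5

For $q=1$, take $\omega=0$. Otherwise put $e_k^{(i)}=x_k^{(i)}-x_k$ and $S_i=\xi_1+\dots+\xi_i$. Since $-\|x_k\|n_k=\xi_1(x_{k+1}-x_k)$, equation (1) gives, for $i\ge2$,

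$$S_ie^{(i)}_{k+1}=\xi_ie^{(i)}_k+(\xi_1-\xi_i)(x_{k+1}-x_k)+\sum_{1<j<i}\xi_je^{(j)}_{k+1}.$$

So $e^{(i)}$ is a convolution of the increments of $x$, and its weights have generating function

$$W_i(t)=\frac{\xi_1-\xi_i+\sum_{1<j<i}\xi_jW_j(t)}{S_i-\xi_it}.$$

We have $\xi_1>\xi_i$ and hence $S_i>2\xi_i$. By induction on $i$, the coefficients are nonnegative, the series converges at $t=2$, and

$$W_i(2)=\frac{S_{i-1}-\xi_i}{S_i-2\xi_i}=1.$$

The two norm bounds follow. For the second, use $\|x_{k-j-1}\|\le2^{j+1}\|x_k\|$. ∎

### D.2 Proof of Lemma 6

The errors $E_j=\|m_j-G(x_j)\|$ satisfy $E_0\le u'$ and $E_j\le(1-\beta_1)(E_{j-1}+u)+\beta_1(u+u')$. The bound follows by induction. ∎

### D.3 Proof of Lemma 7

Put $\beta=\min\{\beta_1,\beta_2\}$. The set $\mathcal G_k$ is open, and (2) holds on it. The maps $x_0\mapsto x_j$ for $j\le k$, and $x_0\mapsto n_j$ for $j<k$, are locally Lipschitz there.

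**Two starting points.** Compare two runs from $\mathcal G_k$, marking the second with primes. Let $D_j=\|x_j-x_j'\|$. We prove by induction that, for $j<k$,

$$\|m_j-m_j'\|\le4D_j,\qquad\|s_j-s_j'\|^2\le8D_j^2,\qquad\|n_j-n_j'\|\le\frac{22\kappa}\epsilon D_j,\tag{6}$$

$$\|(x_{j+1}-x_j)-(x_{j+1}'-x_j')\|\le\beta D_j/8.\tag{7}$$

At earlier times, (7) gives $D_{i+1}\ge(1-\beta/8)D_i$. Together with Lemma 5, it also gives $\|g_j-g_j'\|\le\|y_j-y_j'\|\le2D_j$.

Each entry of $s_j$ is the Euclidean norm of the corresponding triple $(\sqrt{1-\beta_2}\,s_{j-1},\sqrt{\beta_2}\,g_j,\sqrt{\beta_2\nu})$. Therefore

$$\|m_j-m_j'\|\le\Big(\frac{4(1-\beta_1)}{1-\beta/8}+2\beta_1\Big)D_j\le4D_j,$$

$$\|s_j-s_j'\|^2\le\Big(\frac{8(1-\beta_2)}{(1-\beta/8)^2}+4\beta_2\Big)D_j^2\le8D_j^2.$$

At $j=0$ both bounds are immediate. Next, coordinatewise,

$$r_j-r_j'=\frac{m_j-m_j'}{s_j'}+r_j\,\frac{s_j'-s_j}{s_j'},$$

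and $\|r_j\|\ge\epsilon/(2\kappa\sqrt\nu)$. Since $1/\sqrt\nu\le\kappa/c_\infty\le\kappa/\epsilon$,

$$\|n_j-n_j'\|\le\frac{2\|r_j-r_j'\|}{\|r_j\|}\le2\Big(\frac{8\kappa}\epsilon+\frac3{\sqrt\nu}\Big)D_j\le\frac{22\kappa}\epsilon D_j.$$

The left side of (7) is at most $(\eta+22\kappa h_j/\epsilon)D_j$, which is at most $\beta D_j/8$ by (2). This closes the induction. In particular $D_j\ge(1-\beta/8)^jD_0$ for $j\le k$, so $x_0\mapsto x_k$ is injective on $\mathcal G_k$.

**The Jacobian.** By Rademacher's theorem, all these maps are differentiable at almost every point of $\mathcal G_k$. At such a point, $J_j=\partial x_j/\partial x_0$ is invertible by the lower bound on $D_j$. By (6), $\partial n_j/\partial x_0=B_jJ_j$ with $\|B_j\|\le22\kappa/\epsilon$. Hence

$$J_{j+1}=(R_j-h_jB_j)J_j,\qquad R_j=I-\eta\,n_jx_j^\top/\|x_j\|.$$

We have $\|R_j^{-1}\|\le2$ and $\det R_j=1-\eta\langle n_j,x_j\rangle/\|x_j\|$. Expanding $\|x_{j+1}\|^2$ gives

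$$\frac{\|x_{j+1}\|^2}{\|x_j\|^2}\le(\det R_j)^2+\eta^2\le(\det R_j)^2e^{2\eta^2}.$$

Also $\|h_jR_j^{-1}B_j\|\le44\kappa h_j/\epsilon\le1/2$, so $|\det(I-h_jR_j^{-1}B_j)|\ge e^{-88d\kappa h_j/\epsilon}$. When we multiply over $j$, the ratios of norms telescope. Using $\|x_0\|<1$ and the bound on the path length, we obtain

$$|\det J_k|\ge\|x_k\|e^{-E},\qquad E=\eta^2k+176d\kappa^2/\epsilon^2.$$

By the change-of-variables formula for injective locally Lipschitz maps, the probability in the lemma is at most

$$\frac{e^E}{\operatorname{vol}\{\|x\|\le1\}}\int_{\|x\|\le\rho}\frac{dx}{\|x\|}=\frac d{d-1}e^E\rho^{d-1}.$$

The claim follows from $d\le2(d-1)$. ∎

### D.4 Proof of Lemma 8

Let $e=(1,\dots,1)/\sqrt d$. Write $x=ae+zu$, where $z\ge0$ and $u$ is a unit vector orthogonal to $e$. Define $F(x)=H(a,z)/(C_0N)$. Evenness gives $\partial_zH(a,0)=0$, so $F$ is continuously differentiable.

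For two points with $(a,z)$ and $(a',z')$ fixed, the quantity $\|\nabla F(x)-\nabla F(x')\|^2-\|x-x'\|^2$ is affine in $\langle u,u'\rangle$. It is nonpositive at $\langle u,u'\rangle=\pm1$, by admissibility and evenness. Thus $F$ is $1$-smooth. Its gradient norm and its gap on the unit ball are at most $1$.

Let $u_0$ be the unit vector belonging to $x_0$, and let $\iota(a,z)=ae+zu_0$. Then $\nabla F\circ\iota=4\epsilon\,\iota\circ\nabla H$. Since $x_0$ is uniform on the ball, the quantities $\|x_0-\iota(0,1)\|$, $\|u_0\|_\infty$ and $\|e\|_\infty$ tend to zero in probability as $d\to\infty$.

Mark the ideal run with bars, and suppose that $\|x_j-\iota\bar x_j\|\to0$ in probability for all $j\le k$. By Lemma 5 and smoothness, $\|g_j-4\epsilon\,\iota\bar g_j\|\to0$ for $j\le k$. This implies $\|m_k-4\epsilon\,\iota\bar m_k\|\to0$ and $\|v_k\|_\infty\to0$. Because $\nu>0$ and $\bar m_k\ne0$, we get $\|n_k-\iota\bar n_k\|\to0$, and hence $\|x_{k+1}-\iota\bar x_{k+1}\|\to0$.

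The horizon is finite, and $\|\nabla F(\iota\bar x_k)\|\ge2\epsilon$ for $k<T$. So $\mathbb P(\tau\ge T)\to1$. ∎

### D.5 Proof of Lemma 9

Suppose that no sequence tends to zero. Then each has $\sum_k\|x_k\|=\infty$, so it reaches $a_k<0$ at a time after which $a$ only decreases. From then on, $\Theta_k$ stays in a single interval $(\pi/2,3\pi/2)+2\pi j$.

At any fixed time, $a_k$ and $\Theta_k$ are continuous in the parameter. The integer $j$ is therefore locally constant, and hence constant. But $j=0$ for a sequence that passes above, and $j<0$ for one that passes below. ∎

### D.6 Proof of Lemma 10

**Construction.** Take the polygonal path through $(0,-1),(0,8),(24,8),(18,2)$. Round its two corners within distance $1/2$ to obtain a fixed smooth embedded curve $\Gamma$. Let $\Gamma_0$ be its part from $(0,0)$ to $(19,3)$.

Let $t(x)$ be the arc-length parameter of the point of $\Gamma$ nearest to $x$, and let $Q(x)=\operatorname{dist}(x,\Gamma)^2$. Fix $r<1/10$ so small that, within distance $3r$ of $\Gamma_0$, both functions are smooth with bounded first and second derivatives and $1/2\le\|\nabla t\|\le2$. There $\nabla t$ is orthogonal to $\nabla Q$.

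Let $U$ be the $rN$-neighborhood of $N\Gamma_0$, and put

$$H_1(x)=-\sqrt2\,N\,t(x/N)+\text{const},\qquad H_2(a,z)=A(a)+V(z).$$

Near the last edge, at heights between $2.5N$ and $7N$, both gradients equal $(1,1)$. Choose the constant so that $H_1=H_2$ there. Let

$$E=\big([-0.4,0]\times[0.7,N]\big)\cup\big(U\cap\{z\ge N\}\big).$$

Mollifying an indicator gives a cutoff $\chi$ that equals $1$ near $E$ and vanishes beyond distance $1/10$ from $E$. Its first two derivatives are bounded by absolute constants. Define $H=H_2+\chi(H_1-H_2)$ for $z\ge0$, and extend it evenly.

On the support of $\chi$, the difference $H_1-H_2$ is $O(N)$, and its gradient is $O(1)$ and locally $O(N)$-Lipschitz. Also $\chi$ vanishes near $z=0$, and $V'(0)=0$. Hence $H$ is admissible.

Apart from the portion where $H_1=H_2$, the set $E$ has distance at least $0.7/\sqrt5>0.3$ from $\Omega$. This proves a).

**Tracking.** Consider a planar run on $H_1$, for as long as it stays within $rN/2$ of $N\Gamma_0$. Its iterates have norm at most $30N$, its steps have length at most $30\eta N$, and its queries lie in $U$. The Hessian of $H_1$ is $O(1/N)$, so Lemmas 5 and 6 give

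$$\|m_k-\nabla H_1(x_k)\|\le C\eta/\beta_1\le Cc_0.\tag{8}$$

Thus $-n_k$ is within $Cc_0$ of $\nabla t/\|\nabla t\|$, evaluated at $x_k/N$. For small $c_0$, Taylor's formula shows that a step of length $Nl$ increases $t(x/N)$ by at least $l/4$, and increases $Q(x/N)$ by at most $Cc_0l$.

The range of $t$ is bounded, so $Q(x_k/N)\le N^{-2}+Cc_0$. This is less than $r^2/4$ when $c_0$ is small and $N$ is large. The run therefore cannot leave through the side of the tube.

Along the first edge the gradient is $(0,-\sqrt2)$, and the run moves vertically upwards. Since $t$ keeps increasing, the norm stays at least $0.7$, and the step lengths are bounded below. The run thus reaches height at most $4N$ on the last edge at a first finite time $k_0$.

The position of $\Gamma$ and (8) give the stated bounds on $x_{k_0}$ and $m_{k_0}$. The remaining bounds follow from (8) and $1/2\le\|\nabla t\|\le2$. All iterates and queries up to $k_0$ lie in $E$, where $\nabla H=\nabla H_1$ does not depend on $(z_*,\ell)$. This proves b). ∎
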